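# On the Cost of Noise for Regular Languages and Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decision trees in which every answer is wrong, independently, with a fixed probability. Logarithmically many repetitions of each query always suffice. We determine exactly when they are necessary for two classical families of problems. Every fixed regular language has bounded-error noisy complexity $O(1)$, $\Theta(n)$ or $\Theta(n\log n)$ on inputs of length at most $n$. For every fixed finite constraint template, the number of queries needed per input bit, in the most heavily queried relation, is $O(1)$ or $\Theta(\log n)$. It is $O(1)$ if and only if unsatisfiability has certificates of bounded size. In both families, the logarithm is needed precisely for the problems outside $\mathrm{AC}^0$. We also show that this criterion fails for general functions, already at depth three.

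## 1 Introduction

In this paper we ask which problems can be solved from unreliable data with a constant number of queries per input bit. We answer the question for all regular languages and all finite-template constraint satisfaction problems.

A noisy Boolean decision tree queries the bits of its input adaptively, and may query a bit many times. Each answer is correct with a fixed probability $p\in(1/2,1)$, independently of the other answers. The *noisy complexity* of $f$ is the least depth of a tree that outputs $f(x)$ with probability at least $2/3$ on every input $x$. A vote over $O(\log(1/\delta))$ runs reduces the error to $\delta$. Our algorithms toss no coins, while our lower bounds allow them. Constants may depend on $p$ and on the language, monoid or template under discussion.

Every function of $n$ bits has noisy complexity $O(n\log n)$. Feige, Raghavan, Peleg and Upfal [5] determined the complexity of symmetric functions, raising the question of what makes the logarithm necessary in general. Kenyon and King [8] showed that $O(n\log(2k))$ queries suffice for any $k$-DNF or $k$-CNF. They ended with a function that has large certificates and linear complexity, and concluded that further criteria were needed. More recently, Gu, Li and Xu proved lower bounds for graph connectivity [6] and for functions whose sensitivity graphs have dense subgraphs [7].

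Our first result classifies all functions computed by finite automata. As usual, $\mathrm{AC}^0$ is the class of problems with circuits of constant depth and polynomial size.

**Theorem 1** *Let $L\subseteq\{0,1\}^*$ be regular, and let $N_L(n)$ be the maximum, over lengths at most $n$, of the noisy complexity of deciding $L$. Then $N_L(n)$ is $O(1)$, $\Theta(n)$ or $\Theta(n\log n)$. The last case occurs if and only if $L\notin\mathrm{AC}^0$.*

The main step is a new sufficient condition for linear complexity. A finite monoid is *aperiodic* if it contains no nontrivial group.

**Theorem 2** *Fix a finite aperiodic monoid $M$. If each of $u_1,\dots,u_n\in M$ is a known function of $O(1)$ input bits, then the product $u_1\cdots u_n$ can be computed with $O(n)$ noisy queries.*

For example, we can decide with $O(n)$ queries whether a word over $\{a,b,c\}$, encoded in binary, has two $a$'s separated only by $c$'s. Both certificate complexities of this problem are linear, so [8] gives only the trivial bound. Theorem 2 also covers the closing example of [8], since the order-preserving maps of a finite chain form an aperiodic monoid.

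Our second classification is a converse to the theorem of Kenyon and King. A *template* $\mathbb B$ is a finite nonempty set with finitely many relations. An instance on $n$ variables has, for each relation of arity $r$, a table of $n^r$ bits listing its constraints. It is *satisfiable* if it has a homomorphism to $\mathbb B$. The *overhead* of $\mathbb B$ is the least $\omega(n)$ such that satisfiability can be decided with at most $\omega(n)n^r$ noisy queries to each table of arity $r$.

The template has *finite duality* if there is a finite set of obstructions such that an instance is unsatisfiable exactly when some obstruction maps homomorphically to it. Equivalently, unsatisfiability is a $k$-DNF with $k$ independent of $n$. By [2, 10], this holds if and only if the problem is in $\mathrm{AC}^0$.

**Theorem 3** *The overhead of a finite template is $O(1)$ if it has finite duality, and $\Theta(\log n)$ otherwise. If all its non-unary relations have the same arity $r\ge2$, the noisy complexity is accordingly $O(n^r)$ or $\Theta(n^r\log n)$.*

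Thus bipartiteness, $k$-colorability for fixed $k\ge 2$, and 2-SAT have complexity $\Theta(n^2\log n)$. Horn 3-SAT, and linear equations mod 2 with three variables each, have complexity $\Theta(n^3\log n)$.

One might now guess that every function in $\mathrm{AC}^0$ avoids the logarithm. This is false.

**Theorem 4** *There are monotone formulas of depth three and size $O(n^{4/3})$ with noisy complexity $\Theta(n\log n)$.*

Theorem 1 is modeled on the quantum trichotomy of Aaronson, Grier and Schaeffer [1]. Like them, we follow Schützenberger's induction on ideals [13]. Searching for a factor at every scale, as they do, loses logarithmic factors. Our new ingredient is a procedure that finds the relevant scales at linear cost, in spite of the noise.

Our lower bounds adapt the phased arguments of [5, 6, 7] to changes of several bits at once. Theorem 3 uses random trees, as in [6], and a product construction from [9, 10]. For binary relations its lower bound can be assembled from those works. Higher arities need new gadgets, whose constraints are spread over the whole table, and a new characterization of finite duality to go with them.

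## 2 Definitions and the Algorithm

### 2.1 Definitions

An *ideal* of a finite monoid $M$ is a set $I$, possibly empty, with $MIM\subseteq I$. Elements $a,b$ lie in the same *$\mathcal J$-class* if $MaM=MbM$. We use the following standard facts [12].

- **(F1)** If $a$ and $ab$ lie in the same $\mathcal J$-class, then $aM=abM$. If $a$ and $ba$ do, then $Ma=Mba$.
- **(F2)** If $M$ is aperiodic, then $aM=bM$ and $Ma=Mb$ together imply $a=b$. Moreover, $M\setminus\{1\}$ is an ideal.
- **(F3)** Every nonempty ideal $I$ contains a $\mathcal J$-class $J$ such that $I\setminus J$ is an ideal.

We also need a version of the theorem of [8] in which queries have different costs. It is proved in Section 3.1.

**Lemma 1** *Fix $k$ and $p'>1/2$. Suppose that each bit $y_i$ has a subroutine of known cost $c_i>0$ whose calls are independent and return $y_i$ with probability at least $p'$. Then any monotone $k$-DNF in these bits can be evaluated with error at most $1/10$ at worst-case cost $O(\sum_i c_i)$.*

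### 2.2 Notations

Let $M$ be aperiodic and let $u=u_1\cdots u_n$ be a word over $M$. A *factor* is a run of consecutive letters, and $[v]$ denotes the product of a factor $v$. To *evaluate $v$ modulo $I$* is to output $[v]$ if $[v]\notin I$, and $\bot$ otherwise.

We show by descending induction on ideals that a word of length $\ell$ can be evaluated modulo $I$ with $O(\ell)$ queries. For $I=M\setminus\{1\}$, we need only decide whether some letter differs from $1$, and Lemma 1 does this. The case $I=\emptyset$ is Theorem 2.

Suppose, then, that we can evaluate modulo $I$, where $1\notin I$. Let $I'=I\setminus J$ be as in (F3). Call a factor *high* if its product is outside $I$. The empty factor is high, and so is every factor of a high factor.

The *right extension* of a factor $v$ is its shortest prefix that is not high, or all of $v$ if there is no such prefix. The *left extension* is defined with suffixes.

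*Claim: The exact product of either extension of $v$ can be computed, to any fixed error, with $O(|v|)$ queries.*

*Proof:* We use binary search. Maintain a high prefix with known product $a$, followed by an interval in which the right extension ends. Evaluate the first half of this interval modulo $I$. If the result is $b\ne\bot$ and $ab\notin I$, replace $a$ by $ab$ and continue in the second half. Otherwise continue in the first half. When one letter remains, read it and multiply.

Give step $j$ error $\delta2^{-j}$. There are $O(\log(2|v|))$ steps, and for fixed $\delta$ step $j$ costs $O(j(1+|v|2^{-j}))$. Left extensions are symmetric. •

A *cut* is a gap between two letters, or an end of $u$. For a cut $z$ and an integer $\rho$, take the left extension of the $\rho$ letters before $z$ and the right extension of the $\rho$ letters after $z$. (Use fewer letters if $u$ ends first.) The *test* $(z,\rho)$ is *true* if the concatenation of these two extensions has product in $I'$.

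A true test implies $[u]\in I'$. By the claim, the truth value of a test can be computed with error at most $1/3$ at cost $O(\rho)$.

### 2.3 Algorithm

The idea is to collect tests of total size $O(n)$, one of which is likely to be true if $[u]\in I'$.

**Collecting tests.** We work in rounds $j=0,1,\dots$. Each round handles a list of disjoint intervals, the first list being $u$ alone. Every evaluation in round $j$ has error at most $\delta_j=2^{-j}/100$.

Each listed interval is divided into *pieces*, from left to right, as follows.

- Ask whether the next $1,2,4,\dots$ letters form a high factor, truncating at the end of the interval. Stop at the first negative answer, or on reaching the end of the interval. The piece is the last factor asked about.
- If the piece has at least two letters and the last answer was negative, its *head* is the factor asked about just before, and its *tail* is the rest. Otherwise the piece is all head.
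- If the piece has length $\ell$, record the tests $(z,4\ell)$ for $z$ at its two ends and between its head and tail.

The tails form the list for the next round. We stop when there are none.

**Evaluation modulo $I'$.** If $n=1$, read the letter. Otherwise:

1. Evaluate $u$ modulo $I$, with error $1/30$. If the result is not $\bot$, output it.
2. Collect tests. Use Lemma 1 to decide whether one of them is true. If so, output $\bot$.
3. Compute the products $a$ and $b$ of the right and left extensions of $u$, each with error $1/30$. Output an element $m$ with $mM=aM$ and $Mm=Mb$, if one exists.

## 3 Correctness

### 3.1 Queries with different costs

**Proof of Lemma 1:** Let $C=\sum_i c_i$ and $\theta=(1-p')/p'$. Let $a$ and $b_i$ be the least positive integers with
$$\theta^{a}\le \frac1{40k},\qquad \theta^{b_i}\le \frac{c_i}{40C}.$$
The *label* of $y_i$ is its number of 1-answers minus its number of 0-answers. The bit *dies* when its label reaches $-a$, and is *confirmed* when its label reaches $b_i$. After either event it is not called again.

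The algorithm runs in phases. In each phase it chooses a term with no dead bit, and it outputs 0 if there is none. It then repeatedly calls the unconfirmed bit of the term that minimizes $c_i$ plus the amount spent on that bit in this phase. If a bit dies, the phase ends. If all bits of the term are confirmed, it outputs 1.

A label ever moves $h$ steps in the wrong direction with probability at most $\theta^h$. So with probability at least $1-1/20$, no 0-bit is confirmed and no bit of a fixed true term dies. The output is then correct.

To bound the cost, generate all answers in advance. Let $\tau_i$ be the number of calls after which $y_i$ would die or be confirmed. For a large constant $A$, put $\xi_i=\tau_i$ if it would die, and $\xi_i=\max(0,\tau_i-Ab_i)$ otherwise.

Then $E\xi_i=O(1)$. If $y_i=0$, this follows from $E\tau_i=O(1)$. If $y_i=1$, Hoeffding's inequality bounds by $e^{-\Omega(s)}$ both the probability of dying at call $s$ and that of being undecided after $s\ge Ab_i$ calls.

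By the rule for choosing calls, a phase that ends in a death spends no more on any bit than on the dying bit. All such phases together therefore cost at most $k\sum_i c_i\xi_i$. The final phase costs at most $\sum_i c_i\xi_i+kA\max_i c_ib_i$. Since $c_ib_i=O(C)$, the expected total is $O(C)$. Cutting off at twenty times this bound adds at most $1/20$ to the error. •

### 3.2 Finding a true test

A factor is *fatal* if it has the form $aUb$, where $a,b$ are letters, $U$ is high, and $[aUb]\in I'$.

**Lemma 2** *If $n\ge2$ and $[u]\in I'$, then $u$ has a fatal factor $F$. For such an $F$, the test $(z,\rho)$ is true whenever $z$ is strictly inside $F$ and $\rho\ge|F|$.*

**Proof:** Let $aUb$ be a shortest factor of length at least two with product in $I'$. Suppose $U$ is not high. Then $U$ is nonempty, so minimality puts $[aU]$ and $[Ub]$ outside $I'$. Hence $[U]$, $[aU]$ and $[Ub]$ all lie in $J$. By (F1), $[U]M=[Ub]M$, and so $[aU]M=[aUb]M$. This gives $[aUb]\in J$, a contradiction.

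A cut inside $F$ divides $U$ into two high factors. The two extensions from that cut therefore reach $a$ and $b$, and their concatenation contains $F$. •

**Lemma 3** *If $n\ge2$ and $[u]\in I'$, then with probability at least $9/10$ some recorded test is true.*

**Proof:** Fix a fatal factor $F=aUb$. It suffices to prove the following claim, since $\sum_j5\delta_j\le1/10$ and the tails eventually run out.

*Claim: Suppose $F$ lies in a listed interval in round $j$. Except with probability $5\delta_j$, this round records a true test or puts $F$ inside a tail.*

Suppose that neither happens. There are two cases.

*Case 1: some piece contains $F$.* The cut between its head and tail is not strictly inside $F$, by Lemma 2. So $F$ lies in the head.

Consider the first question of the round about a factor containing $F$. That factor is not high. A correct answer would have ended the piece, leaving a head that does not contain $F$. So this answer was wrong, which has probability at most $\delta_j$.

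*Case 2: no piece contains $F$.* Every piece meeting $F$ then has an end strictly inside $F$. By Lemma 2, each such piece has length less than $|F|/4$. The pieces containing $a$ and $b$ thus cover less than half of $F$, and the pieces inside $U$ have total length more than $|F|/2$. Each of the latter is high, and was ended by a wrong answer about the entire piece.

Let $X$ be the total length of the factors inside $U$ that receive wrong answers in this round. We have shown that $X>|F|/2$ in this case.

On the other hand, in every execution the factors inside $U$ that are asked about have total length at most $2|U|$. Indeed, those belonging to one piece $P$ have lengths that are distinct powers of two, each at most $|P\cap U|$. Each answer is wrong with conditional probability at most $\delta_j$. Hence $EX\le2\delta_j|F|$, and by Markov's inequality Case 2 has probability at most $4\delta_j$. •

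### 3.3 Proof of Theorem 2

With probability at least $7/10$, the conclusion of Lemma 3 holds where it applies, and the four computations made in Steps 1–3 are correct.

Step 1 then handles the case $[u]\notin I$, and Step 2 the case $[u]\in I'$. In the remaining case, $[u]\in J$. Neither extension of $u$ is high, and neither has product in $I'$, so $a,b\in J$. By (F1) we have $[u]M=aM$ and $M[u]=Mb$. By (F2), the output is $[u]$.

It remains to count queries. A tail is at most half of its piece, so the intervals of round $j$ have total length at most $n2^{-j}$. The factors asked about for a piece of length $\ell$ have total length at most $3\ell$. Collecting the tests therefore costs
$$O\Big(\sum_j (j+1)\,n2^{-j}\Big)=O(n).$$
The values of $\rho$ in the recorded tests also sum to $O(n)$, so the use of Lemma 1 costs $O(n)$. So do Steps 1 and 3. This completes the induction. •

## 4 Lower Bounds on the Number of Queries

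### 4.1 Hiding a block

A *block* is a nonempty set of at most $t$ input positions, where $t$ is fixed. For an input $z$ and a family $\mathcal Y$ of disjoint blocks, let $z^{\mathcal Y}$ be $z$ with all these blocks flipped. A query to position $i$ costs $c_i$; unless stated otherwise, $c_i=1$.

**Lemma 4** *Let $\mathcal K\subseteq\mathcal Y$ be random families of disjoint blocks and, given these, let $E$ be uniform in $\mathcal K$. Suppose that for some fixed input $z$ and bit $b$:*

1. *always $f(z^{\mathcal Y})=b$ and $f(z^{\mathcal Y\setminus\{E\}})=1-b$;*
2. *with probability at least $0.95$, $|\mathcal K|\ge d$;*
3. *with probability at least $0.95$ over $\mathcal Y\setminus\{E\}$, every position $i$ lies in $E$ with conditional probability at most $\lambda c_i$.*

*If $d$ exceeds a constant depending on $p$ and $t$, every noisy decision tree for $f$ has worst-case cost $\Omega(\lambda^{-1}\log d)$.*

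**Proof:** Let $\theta=(1-p)/p$. Let $\ell$ be the largest integer for which $\epsilon=\theta^{t\ell}$ is at least $d^{-1/2}$. Then $\ell=\Theta(\log d)$.

Consider the first $\ell$ answers at each position of a block. Let $P_1$ be their joint law when the block is flipped, and $P_0$ their law when it is not. Pointwise $P_1\ge\epsilon P_0$, so $P_1=\epsilon P_0+(1-\epsilon)P'$ for some law $P'$.

We may thus generate these answers by declaring each block of $\mathcal Y$ *hidden* with probability $\epsilon$, independently, and then drawing from $P_0$ for hidden blocks and from $P'$ for the others. All other answers are generated as usual. We compare three runs of a tree of cost $T$:

- (A) the run on $z^{\mathcal Y}$;
- (B) the same run, with $E$ forced to be hidden;
- (C) the run on $z^{\mathcal Y\setminus\{E\}}$.

Given $\mathcal Y$ and $\mathcal K$, passing from (A) to (B) multiplies the probability of a hidden family $\mathcal H$ by $|\mathcal H\cap\mathcal K|/(\epsilon|\mathcal K|)$. Under (A), this ratio has mean 1 and variance at most $1/(\epsilon|\mathcal K|)$. By condition 2, the variation distance between (A) and (B) is at most $0.05+d^{-1/4}$.

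Runs (B) and (C) can be coupled to agree unless some position of $E$ is queried more than $\ell$ times. The positions queried that often have total cost at most $T/\ell$. Given $\mathcal Y\setminus\{E\}$, run (C) is independent of $E$. By condition 3, the distance between (B) and (C) is at most $0.05+\lambda T/\ell$.

By condition 1, the distance between (A) and (C) is at least $1/3$. For large $d$ this forces $T\ge\ell/(5\lambda)$. •

### 4.2 Proof of Theorem 1

Let $\eta$ be the syntactic morphism of $L$. Thus $\eta(v)\ne\eta(w)$ exactly when there are words $\alpha,\beta$ such that just one of $\alpha v\beta$ and $\alpha w\beta$ is in $L$.

The sets $\eta(\{0,1\}^j)$, $j\ge1$, form a finite semigroup. So one of them, $S=\eta(\{0,1\}^s)$, satisfies $SS=S$. For $a\in S$, let $w_a$ be a word of length $s$ with $\eta(w_a)=a$.

By [3], $L\in\mathrm{AC}^0$ if and only if none of the sets $\eta(\{0,1\}^j)$ contains a nontrivial group. Such a group would also lie in $\eta(\{0,1\}^{js})=S$, so it is enough to look at $S$.

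**Case 1: $S$ contains a nontrivial group.** Let $e$ be its identity, and let $g\ne e$ be an element of order $k$. Choose $\alpha,\beta$ distinguishing $w_e$ from $w_g$, and put $z=\alpha w_e^m\beta$. Changing one copy of $w_e$ into $w_g$ flips a block.

Choose $d\equiv1\pmod k$ between $m/3$ and $m/2$. Let $\mathcal Y=\mathcal K$ be a uniformly random set of $d$ of these blocks. The word between $\alpha$ and $\beta$ has image $g$ in $z^{\mathcal Y}$, and image $e$ once $E$ is removed. Lemma 4 applies with $\lambda=2/m$, and gives $N_L(n)=\Theta(n\log n)$.

**Case 2: $S$ contains no nontrivial group.** Then $S\cup\{1\}$ is aperiodic. Divide the input into words of length $s$, apply Theorem 2, and read the leftover bits separately. This gives $N_L(n)=O(n)$.

Suppose that $eae\ne e$ for some $a\in S$ and some idempotent $e\in S$. For suitable $\alpha,\beta$, replacing any interior copy of $w_e$ in $\alpha w_e^m\beta$ by $w_a$ changes membership. These are $m-2$ disjoint sensitive blocks, so $N_L(n)=\Omega(n)$ even without noise [11].

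Otherwise, for all idempotents $e,e'\in S$ and all $a\in S$,
$$eae'=ea(e'ee')=(eae'e)e'=ee'.$$
In a finite semigroup with $SS=S$, every element lies in $SeS$ for some idempotent $e$ [12]. Hence a product of three or more elements of $S$ depends only on the first and the last. So $N_L(n)=O(1)$. •

### 4.3 Proof of Theorem 4

Let $m=\lfloor n^{1/3}\rfloor$ and
$$f(x)=\bigwedge_{h=1}^{m}\ \bigvee_{i=1}^{n-h}(x_i\wedge x_{i+h}).$$
Choose $(i_1,\dots,i_m)$ uniformly among the sequences in $\{1,\dots,n-m\}$ whose entries differ pairwise by more than $2m$. Let $z=0$, and let $\mathcal Y=\mathcal K$ consist of the blocks $\{i_h,i_h+h\}$.

Then $f(z^{\mathcal Y})=1$. Positions in different blocks are more than $m$ apart, so removing any block makes $f$ false. Given the other blocks, the removed one is uniform over at least $n/2$ locations, for large $n$. Lemma 4 applies with $d=m$ and $\lambda=4/n$. •

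## 5 Constraint Satisfaction

Give each bit of a table of arity $r$ the cost $n^{-r}$. The least worst-case cost of deciding satisfiability is then the overhead, up to a constant factor. If $\mathbb B$ has finite duality, Lemma 1 gives cost $O(1)$. Repeating every query gives cost $O(\log n)$ in any case. It remains to prove the lower bound.

We may assume that $\mathbb B$ is a *core*, meaning that all its endomorphisms are automorphisms. Indeed, replacing $\mathbb B$ by the substructure on a smallest endomorphic image does not change which instances are satisfiable.

### 5.1 Separating the projections

Let $\mathbb B^2$ be the product structure, with projections $\pi_1,\pi_2$. For homomorphisms $\phi,\psi:\mathbb B^2\to\mathbb B$, write $\phi\rhd\psi$ if the following holds for every relation $R$: applying $\phi$ to any one entry of an $R$-tuple of $\mathbb B^2$, and $\psi$ to all its other entries, gives an $R$-tuple of $\mathbb B$. Let $\approx$ be the equivalence relation generated by $\rhd$.

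The corresponding relation in [9] requires every mixture of $\phi$ and $\psi$ to preserve tuples. Using $\phi$ only once is what will let us spread the constraints over the tables.

**Lemma 5** *If a core $\mathbb B$ has automorphisms $\alpha,\beta$ with $\alpha\pi_1\approx\beta\pi_2$, then $\mathbb B$ has finite duality.*

**Proof:** We first show that $\phi\rhd\psi$ forces $\phi$ and $\psi$ to agree on the diagonal. Their restrictions $\phi',\psi'$ to the diagonal are automorphisms of $\mathbb B$. Put $\gamma=\psi'^{-1}\phi'$. Replacing one entry $a$ of a tuple of $\mathbb B$ by $\gamma(a)$ gives another tuple of the same relation. So the map that sends $a$ to $\gamma(a)$ and fixes everything else is an endomorphism. It must be injective, whence $\gamma(a)=a$.

Thus $\alpha=\beta$. Composing with $\alpha^{-1}$ gives a sequence
$$\pi_1=\phi_0,\ \phi_1,\ \dots,\ \phi_k=\pi_2$$
in which consecutive maps are related by $\rhd$ in one direction or the other, and $\phi_j(b,b)=b$ for all $j,b$.

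Call an instance a *tree* if its incidence multigraph, between variables and constraints, is a tree. A *pinned tree* may have additional constraints of the form $v=b$. It is *critical* if it is unsatisfiable but becomes satisfiable when any one constraint is deleted.

*Claim: A path in a critical pinned tree contains at most $k+1$ constraints.*

*Proof:* Suppose that $e_0,v_0,e_1,v_1,\dots,v_k,e_{k+1}$ is a path, where the $e_j$ are constraints. Let $h_1$ satisfy every constraint except $e_{k+1}$, and let $h_2$ satisfy every constraint except $e_0$.

Delete $e_1,\dots,e_k$, and give index $j$ to the component containing $v_j$. Each other component hangs from some $e_j$. Give it index $j$ if $\phi_{j-1}\rhd\phi_j$, and index $j-1$ otherwise. To a variable $v$ of index $j$, assign $\phi_j(h_1(v),h_2(v))$.

This assignment agrees with $h_1$ on $e_0$ and with $h_2$ on $e_{k+1}$, so it satisfies both. It satisfies $e_1,\dots,e_k$ by the definition of $\rhd$. Every other constraint lies within one component and is satisfied by both $h_1$ and $h_2$. It remains satisfied because $\phi_j$ is a homomorphism with $\phi_j(b,b)=b$. This contradicts unsatisfiability. •

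Now let $\mathbb A$ be any unsatisfiable instance. The sparse incomparability lemma [4] provides unsatisfiable instances $\mathbb A'$ that map homomorphically to $\mathbb A$ and whose incidence multigraphs have arbitrarily large girth. Take the girth large compared with $k$, and delete constraints until $\mathbb A'$ is minimally unsatisfiable. Fix a constraint $e$ and an assignment $h$ satisfying all the others.

The constraints reachable from $e$ by paths containing at most $k+1$ constraints form a tree. Pin each of its variables that also occurs outside the tree to its value under $h$. This pinned tree is unsatisfiable, since a solution could be extended to $\mathbb A'$ by $h$.

A critical subtree must contain $e$, since $h$ satisfies everything else. A path from $e$ to a pin contains $k+2$ constraints, so by the claim this subtree has no pins. Hence an unsatisfiable tree of bounded diameter maps to $\mathbb A$.

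There are only finitely many such trees up to homomorphic equivalence. To see this, root them and induct on the depth, merging equivalent sibling branches. These trees form the required set of obstructions. •

### 5.2 The hard instances

Suppose that the core $\mathbb B$ does not have finite duality. By Lemma 5, $\alpha\pi_1\not\approx\beta\pi_2$ for all automorphisms $\alpha,\beta$. In particular, some non-unary relation is nonempty.

A *site* is a copy of $\mathbb B^2$, with all its tuples as constraints. A solution assigns to each site $v$ a homomorphism $\phi_v:\mathbb B^2\to\mathbb B$. For a relation $R$ of arity $r\ge2$, the *$R$-link* on sites $(v_1,\dots,v_r)$ consists of the constraints
$$R\big((v_1,a_1),\dots,(v_r,a_r)\big),\qquad (a_1,\dots,a_r)\text{ an $R$-tuple of }\mathbb B^2 .$$

**The base instance $z$.** Let $m=\lfloor\sqrt n\rfloor$, and let $c>0$ be a small constant. There are $m$ *clusters*, each consisting of a *hub* site and $\lfloor cn/m\rfloor$ *port* sites. There are also $\lfloor cn\rfloor$ *spare* sites. Unused variables bring the total to $n$.

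For each port, include all links that have its hub in one position and the port in all the others. These force $\phi_{\rm hub}\rhd\phi_{\rm port}$.

In the hub of cluster 1, identify the variables that have the same first coordinate. In the hub of cluster 2, identify those that have the same second coordinate. A solution must assign maps of the form $\alpha\pi_1$ and $\beta\pi_2$ to these two hubs.

**Gadgets.** Let $K$ be the maximum arity times the number of homomorphisms $\mathbb B^2\to\mathbb B$. A *gadget* between two clusters uses one port from each, say $v$ and $w$, and $K$ spare sites. It consists of all links that have $v$ or $w$ in one position and distinct spare sites of the gadget in the others. This is a block of bounded size.

In any solution, the pigeonhole principle gives a map $\psi$ shared by enough of these spare sites to fill any link. So $\phi_v\rhd\psi$ and $\phi_w\rhd\psi$, and the two hubs receive equivalent maps.

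Now place a gadget on each edge of a forest on the clusters, using disjoint sets of spare sites. If the forest connects clusters 1 and 2, the instance is unsatisfiable. Otherwise it is satisfiable: use $\pi_1$ on all sites belonging to the tree of cluster 1 and its gadgets, and $\pi_2$ on all other sites.

### 5.3 Proof of Theorem 3

Choose a uniformly random pair $(Y,e)$, where $Y$ is a spanning tree on the clusters and $e$ is an edge on its path from 1 to 2. For each edge of $Y$, choose its ports uniformly. Choose disjoint sets of spare sites for the edges, also uniformly.

Let $\mathcal Y$ be the family of gadgets, $\mathcal K$ the family of those on the path, and $E$ the gadget on $e$. Then $E$ is conditionally uniform in $\mathcal K$, and condition 1 of Lemma 4 holds.

By Cayley's formula and Stirling's formula, the number of pairs $(Y,e)$ in which the component of cluster 1 in $Y-e$ has $j$ clusters is
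$$\binom{m-2}{j-1}j^{\,j-1}(m-j)^{m-j-1}
=\Theta\!\left(\frac{m^{m-3/2}}{\sqrt{j(m-j)}}\right).$$
So there are $\Theta(m^{m-3/2})$ pairs in all. At most $m^{1/3}m^{m-2}$ of them have a path shorter than $m^{1/3}$. This gives condition 2 with $d=m^{1/3}$, for large $n$.

The same formula shows that some component of $Y-e$ has fewer than $\sigma m$ clusters with probability $O(\sqrt\sigma)$. Fix $\sigma>0$ making this at most $0.05$.

Condition on $Y-e$ and its gadgets, and suppose that both components have at least $\sigma m$ clusters. The ends of $e$ are uniform in the two components. So each port of $E$ is uniform among $\Omega(n)$ ports. Independently, its spare sites are uniform among $\Omega(n)$ unused ones.

A given bit of a table of arity $r$ lies in $E$ only if one specified port and $r-1$ specified spare sites are all chosen. This has probability $O(n^{-r})$. Thus condition 3 holds with $\lambda=O(1)$, and the overhead is $\Omega(\log n)$.

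Finally, $E$ contains no bits of unary tables. If all other relations have arity $r$, we may therefore apply Lemma 4 with unit costs and $\lambda=O(n^{-r})$. This gives $\Omega(n^r\log n)$ queries. •

## 6 Further Directions

The constant obtained in Theorem 2 is exponential in the number of $\mathcal J$-classes. By analogy with [8], one might hope to replace it by $O(\log|M|)$. The following example shows that this is impossible.

Consider a counter with range $\{0,\dots,2k\}$ that reads the letters $0,+,-$ and rejects if it leaves its range. Its monoid is aperiodic and has $O(k^3)$ elements. Encode the letters so that $0$ and $+$ differ in one bit.

Take a complete $m$-ary tree of depth $k$, where $m>k$. Label its nodes with 0 or 1 so that an internal node labeled $j$ has exactly $j+1$ children labeled 1. List the nodes in postorder, writing $+$ for a leaf labeled 1, $0$ for any other leaf, and $-$ for an internal node. The counter stays in range and ends at the label of the root.

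If the root is labeled 1, exactly $2^k$ leaves are reached by paths of 1's. Flipping the labels on such a path gives a valid labeling with root 0, and changes just one letter. Each labeling with root 0 arises in this way from exactly $(m-1)^k\ge m^k/3$ leaves. Lemma 4, applied to a uniform labeling with root 1, now shows that $\Omega(kn)$ queries are needed on these words of length $n\le2m^k$, for all large $k$.

We do not know whether a constant polynomial in $|M|$ always suffices. Two other questions remain open. Theorem 3 determines the overhead of every template, but not always the total number of queries when the non-unary relations have different arities. It would also be interesting to extend Theorem 1 from words to trees.
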